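# Does the Order of Play Matter? Allocation-Only Information Relaxation for Budgeted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Information relaxation bounds the value of a Bayesian budgeted bandit by letting a penalized clairvoyant solve a deterministic inner problem. In IRS.V-Zero the clairvoyant chooses only how often to pull each arm. In IRS.V-EMax, and under the ideal penalty, it must also choose the order. We ask how much of the optimal regret can be certified by a bound that ignores the order.

With equal costs, an inner problem that couples the pull counts two at a time always certifies at least one quarter of the optimal regret. This holds for any number of arms, any budget and any independent priors. Neither IRS.V-Zero nor IRS.V-EMax has any such guarantee. Pairs are necessary: on some $K$-armed instances, every knapsack inner problem certifies only an $O(\log K/\sqrt K)$ fraction. With unequal costs the guarantee holds up to the value of one pull, and some correction is unavoidable. Three arms with almost equal costs can make the certified fraction arbitrarily small for every order-free penalty.

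## 1 Introduction

A bandit policy is usually judged by its Bayesian regret against a player who knows the parameters. Much of that regret may be unavoidable, so one also wants a lower bound on the regret of the best policy for the instance at hand. Information relaxation (Brown et al., 2010) supplies such bounds. Min et al. (2019) developed it for bandits as *Information Relaxation Sampling* (IRS), and Jeong and Min (2024) extended IRS to the *budgeted* multi-armed bandit (MAB), where arms consume different amounts of a shared resource.

The IRS bounds are of two kinds. IRS.FH and IRS.V-Zero optimize an *allocation*, that is, a vector of pull counts. IRS.V-EMax optimizes an action *sequence*, as does the ideal penalty that gives strong duality. This raises a question: is the change from allocations to sequences necessary, or could a better penalty make an allocation problem nearly as tight?

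Earlier guarantees do not answer it. The relaxations of Guha and Munagala (2013) are within a constant factor of the optimal *reward*, which says little about the much smaller regret. Balseiro and Brown (2019) analyze penalized clairvoyant bounds for knapsack, scheduling and search problems. Chen et al. (2020) reach the optimal value by iterating penalties that depend on the action sequence. Sellke and Valiant (2026) prove a constant-factor guarantee for Thompson Sampling, but for the number of mistakes rather than regret. We know of no previous result on the best order-free bound.

We make three contributions. First, we show that penalties with pairwise interactions between pull counts certify a quarter of the optimal regret. The only correction is a rounding term, which disappears when costs are equal. The proof extends the prevailing-charge argument of Weber (1992) to allocation rules that no sequential policy can implement.

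Second, we show that pairwise interactions are necessary. No penalty that keeps the knapsack form of IRS.V-Zero certifies a constant fraction, even with unit costs.

Finally, we separate the budgeted MAB from the classical one. With three arms of nearly equal cost, every order-free bound can miss almost all of the optimal regret.

Our starting point is the theory of multiparameter stopping. With two independent parameters, a stopping point can be reached sequentially; with three this can fail (Krengel and Sucheston, 1981; Mandelbaum and Vanderbei, 1981). Dalang et al. (1988) treat the randomized two-parameter case. Our Lemma 2 is a version of their result, and Lemma 3 uses the classical three-parameter obstruction. The linear program behind our bounds is analogous to the partition bound of Jain and Klauck (2010).

## 2 Problem Formulation and Preliminaries

**Rewards and costs.** There are $K\ge2$ arms and a budget $B\in\mathbb N$. A pull of arm $a$ costs $c_a\in\mathbb N$, and its $i$-th pull pays $R_{a,i}\ge 0$. We assume that each arm has finitely many possible reward values, as in Bernoulli and binomial bandits. Let $c_{\max}=\max_a c_a$.

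**Bayesian framework.** Given a parameter $\theta_a$, the rewards of arm $a$ are i.i.d. with mean $\mu_a$. The arms are independent, and their priors are arbitrary. The outcome $\omega$ lists all parameters and rewards. We write
$$\rho_a=\mu_a/c_a,\qquad \rho^*=\max_a\rho_a .$$

**Policy and performance.** A policy $\pi$ chooses arms from past observations, may randomize, and may stop at any time. It ends with an allocation $N^\pi$ in
$$\mathcal N(B)=\Big\{n\in\mathbb N_0^K:\ \sum_a c_an_a\le B\Big\}.$$
Its performance is $V(\pi)=\mathbb E[g(N^\pi,\omega)]$, where $g(n,\omega)=\sum_a\sum_{i\le n_a}R_{a,i}$. Let $V^\star=\sup_\pi V(\pi)$.

**Performance bound and regret.** The conventional benchmark is $W^{\rm BTS}=B\,\mathbb E[\rho^*]$, and the optimal regret is
$$\mathrm{Regret}^\star=W^{\rm BTS}-V^\star .$$
Any performance bound $W\ge V^\star$ gives $\mathrm{Regret}^\star\ge W^{\rm BTS}-W$. We call the right side the regret *certified* by $W$.

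## 3 Performance Bounds

### 3.1 IRS.V-Zero

Let $\hat\mu_{a,i}=\mathbb E[\mu_a\mid R_{a,1:i}]$. IRS.V-Zero charges the total penalty $\sum_a\sum_{i\le n_a}(R_{a,i}-\hat\mu_{a,i-1})$, which gives
$$W^{\rm IRS.V\text{-}Zero}=\mathbb E\Big[\max_{n\in\mathcal N(B)}\sum_a\sum_{i\le n_a}\hat\mu_{a,i-1}\Big].$$
The inner problem is a knapsack problem, since each term involves one pull count. Jeong and Min (2024, Theorem 1) show that $W^{\rm BTS}\ge W^{\rm IRS.FH}\ge W^{\rm IRS.V\text{-}Zero}\ge V^\star$.

### 3.2 IRS.V-EMax

IRS.V-EMax also penalizes changes in $\Gamma_t$, the posterior mean of $\rho^*$ after $t$ pulls. With unit costs, let $m_t$ be the posterior mean of the arm chosen at time $t$, just before the pull. The inner objective of a full sequence is
$$\sum_{t=1}^B\big[m_t-(B-t)(\Gamma_t-\Gamma_{t-1})\big]=W^{\rm BTS}-\sum_{t=1}^B(\Gamma_{t-1}-m_t).\tag{1}$$
This depends on the order of the pulls.

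**Remark 1.** IRS.V-EMax can certify an arbitrarily small fraction of the optimal regret. Let each arm pay $1$ forever with probability $p=1/(B+1)$, and $0$ forever otherwise. If a paying arm exists, playing it throughout makes the last sum in (1) at most $1$. So the certified regret is at most $1+B(1-p)^K$. Under any policy, pull $t$ pays with probability at most $tp$, so $V^\star\le B/2$. As $K\to\infty$, the certified fraction is therefore at most $2/B+o(1)$.

### 3.3 Generalization

**Definition 1 (Allocation penalty).** An *allocation penalty* is an integrable function $z(n,\omega)$ with $\mathbb E[z(N^\pi,\omega)]=0$ for every policy $\pi$. It has *degree $d$* if it is a sum of terms that each involve at most $d$ coordinates of $n$. Every term may depend on all of $\omega$. Put
$$W^z=\mathbb E\Big[\max_{n\in\mathcal N(B)}\{g(n,\omega)-z(n,\omega)\}\Big],\qquad W^{(d)}=\inf_{z\text{ of degree }d}W^z .$$

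Degree $1$ means that the inner problem is a knapsack problem, and degree $K$ allows any order-free penalty. Evaluating the inner objective at $N^\pi$ gives weak duality, so
$$W^{\rm IRS.V\text{-}Zero}\ge W^{(1)}\ge W^{(2)}\ge\dots\ge W^{(K)}\ge V^\star .$$

**Remark 2.** The zero-mean condition is the notion of dual feasibility used by Jeong and Min. If only a nonpositive mean were required, $z=g-V^\star$ would make our question trivial. Allowing early stopping does not affect the results, because all our negative examples use only policies and allocations that spend exactly $B$.

## 4 Analysis

We begin with the question of exactness.

**Theorem 1 (Strong duality).** *If $K=2$, then $W^{(2)}=V^\star$. There is an instance with three unit-cost arms for which $W^{(3)}>V^\star$.*

The proof is in Appendix B. By linear programming duality, the clairvoyant behind an order-free bound may use any allocation rule that is determined by the rewards it collects. With two arms, every such rule is a policy. With three, the rule "pull arms $a$ and $a+1$ only, if $a$ is good and $a+1$ is bad" is allowed, although no arm can be pulled first. Our main result limits what such rules can gain.

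**Theorem 2 (Pairwise penalties certify a constant fraction).** *For every Bayesian budgeted MAB as in §2,*
$$W^{\rm BTS}-W^{(2)}\ \ge\ \frac14\Big(\mathrm{Regret}^\star-(c_{\max}-1)\,\mathbb E[\rho^*]\Big).$$
*If all costs are equal, then*
$$W^{\rm BTS}-W^{(2)}\ \le\ \mathrm{Regret}^\star\ \le\ 4\,\big(W^{\rm BTS}-W^{(2)}\big).$$

The proof is in Appendix C, and its idea is as follows. An allocation rule may have no valid order of play, but each *pair* of arms has one. Together these orders form a tournament on the pulls, possibly with cycles. The tournament assigns a delay to every pull, and the delays are enough to compare the rule with the Gittins index policy. Cycles cause an error in this comparison. We charge one part of the error to the rule's own regret and the rest to the second-best arm.

The next two results show that neither the pairwise terms nor the rounding term can simply be dropped.

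**Theorem 3 (Limit of knapsack inner problems).** *For every sufficiently large $K$, there is an instance with $K$ unit-cost arms and $\mathrm{Regret}^\star>0$ such that*
$$W^{\rm BTS}-W^{(1)}\le \frac{9\ln K}{\sqrt K}\ \mathrm{Regret}^\star .$$

**Theorem 4 (Unequal costs).** *For every even $M\ge4$, there is an instance with three arms, costs within a factor $1+1/(M-1)$ of each other, and $\mathrm{Regret}^\star>0$, such that*
$$W^{\rm BTS}-W^{(3)}\le \frac{16}{M}\ \mathrm{Regret}^\star .$$

They are proved in Appendices D and E. Theorem 3 uses the fact that the OR of $K$ bits is approximated by a polynomial of degree about $\sqrt K$ (Nisan and Szegedy, 1994). Theorem 4 chooses the costs so that the cyclic rule spends the budget exactly, while one extra exploratory pull spoils the fit.

The table gives the infimum of the certified fraction over all instances.

| Bound | Equal costs | Arbitrary costs |
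|---|---|---|
| IRS.FH, IRS.V-Zero, $W^{(1)}$ | $0$ | $0$ |
| IRS.V-EMax | $0$ | $0$ |
| $W^{(2)},\dots,W^{(K)}$ | in $[1/4,1)$ | $0$ (but $\ge1/4$ up to rounding) |

## 5 Conclusion

We have determined when an information relaxation bound needs the order of play. With two arms it never does. With more arms the order is needed for exactness, but pairwise interactions between pull counts recover the optimal regret within a factor of four, up to rounding. With unequal costs, rounding can account for nearly all of the regret, and then every order-free bound can fail.

The penalty in Theorem 2 comes from a finite but large linear program, and we do not claim that it can be computed efficiently. An efficient construction, and the best constant in Theorem 2, remain open.

## A Allocation Rules

The *table* of arm $a$ is $R_{a,1:B}$. We consider only tables of positive probability. There are finitely many, and by independence every combination across arms has positive probability.

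An *allocation rule* is a random $N\in\mathcal N(B)$ whose conditional law given $\omega$ depends only on the tables. Let $\mathcal F^{ab}_{ij}$ be generated by $R_{a,1:i}$, $R_{b,1:j}$ and the tables of all other arms. The rule is *pairwise non-anticipating* if, for all $a\ne b$ and all $i,j$,
$$h^{ab}_{ij}:=\mathbb P(N_a=i,\,N_b=j\mid\omega)\quad\text{is }\mathcal F^{ab}_{ij}\text{-measurable}.\tag{2}$$
The final allocation of every policy has this property.

Under (2), $\mathbb P(N_a\ge i\mid\omega)$ depends only on $R_{a,1:i-1}$ and the other arms. Hence
$$\mathbb E[g(N,\omega)]=\mathbb E\Big[\sum_a c_aN_a\rho_a\Big].\tag{3}$$

**Lemma 1.** *There are an allocation penalty $z$ of degree $2$ and a pairwise non-anticipating rule $N$ such that $W^z=\mathbb E[g(N,\omega)]$.*

*Proof.* Maximize $\mathbb E[g(N,\omega)]$ over allocation rules, subject to $h^{ab}_{ij}=\mathbb E[h^{ab}_{ij}\mid\mathcal F^{ab}_{ij}]$. This is a finite, feasible, bounded linear program. Dualize these equalities with multipliers $\varphi^{ab}_{ij}$, which are functions of the tables. Conditional expectation is self-adjoint, so the Lagrangian is $\mathbb E[g(N,\omega)-z(N,\omega)]$ with
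$$z(n,\omega)=\sum_{a<b}\sum_{i,j}\mathbf 1\{n_a=i,n_b=j\}\big(\varphi^{ab}_{ij}-\mathbb E[\varphi^{ab}_{ij}\mid\mathcal F^{ab}_{ij}]\big).$$
Its maximum over all allocation rules is $W^z$. By (2), $z$ has mean zero under every policy. Linear programming duality finishes the proof. ∎

**Lemma 2 (cf. Dalang et al., 1988).** *Let $N$ be pairwise non-anticipating. Fix arms $a\neq b$ and the tables of the other arms. There is a randomized policy on arms $a,b$ whose final counts have the same conditional law given $\omega$ as $(N_a,N_b)$.*

*Proof.* Let $X,Y$ be the tables of $a,b$. For $0\le i,j\le B$ define
$$H(i,j)=\mathbb P(N_a\le i,N_b\le j\mid X,Y),\qquad \ell(i,j)=\min_{Y':\,Y'_{1:j}=Y_{1:j}}\mathbb P(N_a>i\mid X,Y'),$$
and $r=1-H-\ell$. All three depend only on $X_{1:i}$ and $Y_{1:j}$. Extend them by zero when an index is $-1$, and put
$$f_a(i,j)=\ell(i,j)-\ell(i,j-1),\qquad f_b(i,j)=r(i,j)-r(i-1,j).$$

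We have $f_a\ge0$, because the set of admissible $Y'$ shrinks as $j$ grows. To see that $f_b\geq0$, note that for each admissible $Y'$,
$$\mathbb P(N_a\ge i\mid X,Y')\ \ge\ \ell(i,j)+\mathbb P(N_a=i,N_b\le j\mid X,Y).$$
Minimizing over $Y'$ gives $f_b(i,j)\ge0$, including when $i=0$, where the left side is $1$. Also $f_a(B,j)=f_b(i,B)=0$.

Taking mixed differences in $H+\ell+r=1$ gives
$$h^{ab}_{ij}+f_a(i,j)+f_b(i,j)=f_a(i-1,j)+f_b(i,j-1)+\mathbf 1\{i=j=0\}.$$
At counts $(i,j)$, let the policy stop, pull $a$, or pull $b$ with probabilities proportional to the three terms on the left. These depend only on observed rewards. By induction, the policy visits $(i,j)$ with probability equal to their sum. It therefore stops there with probability $h^{ab}_{ij}$. ∎

In the next lemma there are three arms, indexed cyclically. The first pull of arm $a$ reveals a bit $x_a$. The events $E_a=\{x_a=1,\,x_{a+1}=0\}$ are pairwise disjoint.

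**Lemma 3.** *Let $\pi_0,\dots,\pi_3$ be deterministic policies with $N^{\pi_a}=N^{\pi_0}$ outside $E_a$, for $a=1,2,3$. Let $N=N^{\pi_a}$ on $E_a$, and $N=N^{\pi_0}$ elsewhere. Then*
$$W^{(3)}\ \ge\ \mathbb E[g(N,\omega)]\ =\ V(\pi_0)+\sum_{a=1}^3\big(V(\pi_a)-V(\pi_0)\big).$$

*Proof.* For every function $\Phi$ and every outcome,
$$\Phi(N,\omega)=\sum_{a=1}^3\Phi(N^{\pi_a},\omega)-2\Phi(N^{\pi_0},\omega).$$
With $\Phi=g$ this gives the equality. With $\Phi=z$ it gives $\mathbb E[z(N,\omega)]=0$ for every allocation penalty, so $W^z\ge\mathbb E[g(N,\omega)]$. ∎

## B Proof of Theorem 1

For $K=2$, Lemma 2 turns the rule of Lemma 1 into a policy with the same value. Thus $W^{(2)}\le V^\star$.

For $K=3$, take unit costs and a large budget $B$. Every pull of arm $a$ pays $\mu_a$. With probability $q_a/B$ the arm is *high* ($x_a=1$) and $\mu_a=h_a$. Otherwise $\mu_a=l_a$. The values are

| $a$ | $l_a$ | $h_a$ | $q_a$ |
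|---|---|---|---|
| 1 | 7 | 18 | 1 |
| 2 | 7 | 24 | 1/2 |
| 3 | 0 | 21 | 1 |

Repeated pulls give no information. So some optimal policy is deterministic, tries arms one at a time, and then spends the remaining budget on the best arm tried. Let $\pi_0$ be the policy that tries all three.

Suppose a policy commits after trying the set $S$, with best value $v$. Its conditional expected gain over $\pi_0$ is
$$\psi_S(v)=\sum_{b\notin S}(v-\mathbb E\mu_b)-(B-3)\,\mathbb E\big(\max_{b\notin S}\mu_b-v\big)^+ ,$$
read as zero if all arms were tried. This is nondecreasing in $v$ and at most $48$. For $v\ge7$, as $B\to\infty$,
$$\psi_S(v)\to\sum_{b\notin S}\big[v-l_b-q_b(h_b-v)^+\big].$$
At $v=7$ the three brackets are $-11$, $-8.5$ and $-7$. The all-low outcome has probability $1-O(1/B)$. So for large $B$ the optimal policy tries all arms on that outcome, in some order $\prec$.

Put $G_{ab}=q_a[h_a-l_b-q_b(h_b-h_a)^+]$. Then
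$$G_{13}=15>G_{31}=14,\qquad G_{21}=8.5>G_{12}=8,\qquad G_{32}=12.5>G_{23}=12 .$$
The first high arm found is $a$ with probability $q_a/B+O(B^{-2})$. Two high arms are found with probability $O(B^{-2})$. Since every $G_{ab}$ is positive,
$$B\,\big(V^\star-V(\pi_0)\big)\le\sum_{a\prec b}G_{ab}+o(1)\le 35.5+o(1).$$
The last step holds because no linear order contains all of $1\prec3$, $3\prec2$ and $2\prec1$.

Now let $\pi_a$ try arms $a$ and $a+1$, commit to $a$ on $E_a$, and otherwise finish as $\pi_0$ does. Then $B(V(\pi_a)-V(\pi_0))\to G_{a,a+2}$. Lemma 3 gives $B(W^{(3)}-V(\pi_0))\ge36-o(1)$. Hence $W^{(3)}>V^\star$ for large $B$. ∎

## C Proof of Theorem 2

Let $N$ be the rule from Lemma 1. By (3), its regret satisfies
$$\mathcal R:=\mathbb E\Big[B\rho^*-\sum_ac_aN_a\rho_a\Big]\le W^{\rm BTS}-W^{(2)} .$$
We bound $\mathcal R$ from below. Set $\kappa=1/2$, $\alpha=\kappa/B$ and $\beta_a=e^{-\alpha c_a}$.

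### C.1 Prevailing Charges

The Gittins index of arm $a$ before its $i$-th pull is
$$\nu_{a,i}=\sup_{\sigma\ge i}\frac{\mathbb E[\sum_{k=i}^\sigma\beta_a^k\rho_a\mid R_{a,1:i-1}]}{\mathbb E[\sum_{k=i}^\sigma\beta_a^k\mid R_{a,1:i-1}]},$$
where $\sigma$ ranges over possibly infinite stopping times of that arm. The *prevailing charge* is $\gamma_{a,i}=\min_{k\le i}\nu_{a,k}$. We use the following standard result.

**Fact (Weber, 1992).** *Let $m_1\ge m_2\ge\dots\ge0$ be bounded, with $m_i$ a function of $R_{a,1:i-1}$. Then*
$$\mathbb E\sum_{i\ge1}\beta_a^{i-1}m_i(\rho_a-\gamma_{a,i})\le0.\tag{4}$$
*The expectation is zero whenever $m_i=\phi(\gamma_{a,i})$ for a bounded measurable function $\phi$.*

By independence, $m_i$ and $\phi$ may also depend on the other arms.

Let $J_a$ be independent of each other and of $\omega$, with $\mathbb P(J_a=i)=(1-\beta_a)\beta_a^{i-1}$. Put
$$\xi_a=\gamma_{a,J_a},\qquad \xi^*=\max_a\xi_a,\qquad D=\mathbb E[\rho^*-\xi^*].$$
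The equality case of (4) says that $\mathbb E[\rho_a\mid\xi_a]=\xi_a$.

For $\lambda>0$, let $S_\lambda=\{(a,i):\gamma_{a,i}>\lambda\}$, and let $c(S_\lambda)\in[0,\infty]$ be the total cost of these pulls. Then
$$\Pi_\lambda:=\mathbb P(\xi^*\le\lambda\mid\omega)=e^{-\alpha c(S_\lambda)}.$$

**Lemma 4.** *$BD\ge(1-e^{-\kappa})\big(\mathrm{Regret}^\star-(c_{\max}-1)\mathbb E\rho^*\big)$.*

*Proof.* Let a pull of arm $a$ occupy $c_a$ units of time. The Gittins policy pulls the arm with the largest current charge, breaking ties by label. Let $A(t)$ be the arm it uses at time $t$.

The time spent on other arms before pull $(a,i)$ is a function of $\gamma_{a,i}$ and those arms. By the equality case of (4), the policy's expected discounted reward equals its expected discounted charge. It plays $S_\lambda$ first for every $\lambda$, so
$$\mathbb E\int_0^\infty\alpha e^{-\alpha t}\rho_{A(t)}\,dt=\mathbb E\int_0^\infty(1-\Pi_\lambda)\,d\lambda=\mathbb E\xi^* .$$
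With $L(b)=\int_0^b\mathbb E[\rho^*-\rho_{A(t)}]\,dt$, integration by parts gives $D=\int_0^\infty\alpha^2e^{-\alpha b}L(b)\,db$.

Fix $0<b\le B$. Consider the policy that makes the Gittins pulls finishing by time $b$, and then commits to the arm with the largest posterior mean of $\rho_a$. At the moment of commitment, $A(t)$ is known for all $t<b$, and the chosen arm has posterior mean at least that of each $A(t)$. If a fractional last pull were allowed, this policy would therefore earn at least $(B/b)\int_0^b\mathbb E\rho_{A(t)}\,dt$.

Dropping the fractional pull loses at most $(c_{\max}-1)\mathbb E\rho^*$. Since $L$ is nondecreasing, for all $b>0$,
$$L(b)\ge\min\{1,b/B\}\big(\mathrm{Regret}^\star-(c_{\max}-1)\mathbb E\rho^*\big).$$
Finally, $\int_0^\infty\alpha^2e^{-\alpha b}\min\{1,b/B\}\,db=(1-e^{-\kappa})/B$. ∎

**Lemma 5.** *Let $\rho^{**}$ be the second largest of $\rho_1,\dots,\rho_K$. Then $\mathbb E(\rho^{**}-\xi^*)^+\le D$.*

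*Proof.* Condition on $\xi_1,\dots,\xi_K$, and let arm $a$ attain $\xi^*$. The variable $Z=\max_{b\ne a}\rho_b$ is at least $\rho^{**}$. It is conditionally independent of $\rho_a$, whose conditional mean is $\xi^*$. By Jensen's inequality,
$$\mathbb E(Z-\xi^*)^+\le\mathbb E(Z-\rho_a)^+=\mathbb E[\rho^*-\rho_a]=D. \qquad∎$$

### C.2 A Tournament on the Pulls

Add a dummy arm $0$ with $c_0=1$, $\beta_0=e^{-\alpha}$, $\rho_0=\gamma_{0,i}=0$ and $N_0=B-\sum_{a\ge1}c_aN_a$. The pulls $(a,i)$ with $a\geq 0$ and $i\le N_a$ are called *basic*. They cost exactly $B$ in total.

Draw an arm $\hat a\in\{0,\dots,K\}$, choosing $a$ with probability $c_aN_a/B$. The pulls $(\hat a,i)$ with $i>N_{\hat a}$ are called *extra*. A pull is *made* if it is basic or extra.

We decide which of two made pulls precedes the other as follows.

- Pulls of the same arm are in their natural order.
- Basic pulls of real arms precede basic dummy pulls, and all basic pulls precede extra pulls.
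- For each pair of real arms $a,b$, draw a run of the policy in Lemma 2, conditioned on $\omega$ and on ending at $(N_a,N_b)$. This run orders the basic pulls of $a$ against those of $b$.

The relation need not be transitive. For a made pull $u=(a,i)$, let its *delay* $d_u$ be the total cost of the pulls of other arms that precede it. Delays are nondecreasing along each arm. They are at most $B-c_aN_a$, with equality for extra pulls. Define the weight
$$w_u=(1-\beta_a)\beta_a^{i-1}(1-\alpha d_u),$$
and put $w_u=0$ if $u$ is not made. We write $w(S)=\sum_{u\in S}w_u$.

**Lemma 6.** *The weights satisfy*

1. $\mathbb E\sum_{a,i}w_{(a,i)}(\rho_a-\gamma_{a,i})\le0$;
2. $w(S_\lambda)\le1-\Pi_\lambda$;
3. $w(S_\lambda^c)\ge(1-\kappa^2)\Pi_\lambda$.

*Proof of 1.* The dummy arm contributes zero. For a real arm $a$, put
$$m_i=\mathbb E\big[(1-\alpha d_{(a,i)})\mathbf 1\{(a,i)\text{ is made}\}\mid\omega\big].$$
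This sequence is nonnegative and nonincreasing. Let $f_a^{ab}$ be the function $f_a$ from Lemma 2 for the pair $\{a,b\}$, with the count of $a$ as its first argument. Because the weight is linear in the delay,
$$m_i=\mathbb P(N_a\ge i\mid\omega)-\alpha\sum_{b\ne a,\,b\geq 1}\sum_j c_b\,j\,f^{ab}_a(i-1,j)+\sum_{k<i}\mathbb P(N_a=k\mid\omega)\frac{c_ak}{B}\big(1-\alpha(B-c_ak)\big).$$
Each term depends only on $R_{a,1:i-1}$ and the other arms. Now apply (4) and sum over arms.

*Proof of 2.* This is a weighted form of the tournament inequality of Landau (1953). Mark each pull $(a,i)\in S_\lambda$ independently with probability $1-\beta_a$. For a made pull $u=(a,i)\in S_\lambda$, consider the event that $u$ is marked and no pull preceding it is marked. Its probability is at least
$$(1-\beta_a)\beta_a^{i-1}e^{-\alpha d_u}\ge w_u.$$
These events are disjoint, because of any two made pulls one precedes the other. Each implies that some pull is marked, which has probability $1-\Pi_\lambda$.

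*Proof of 3.* If $s,d\ge0$ and $s+d\le B$, then $e^{-\alpha s}(1-\alpha d)\ge1-\kappa$. So a basic pull $u=(a,i)$ has
$$w_u=(1-\alpha d_u)\int_{(i-1)c_a}^{ic_a}\alpha e^{-\alpha s}ds\ \ge\ (1-\kappa)\alpha c_a.$$
By the same inequality, the extra pulls have total weight at least $1-\kappa$.

Let $x/\alpha$ and $y/\alpha$ be the costs of the basic and the extra pulls in $S_\lambda$. The extra pulls in $S_\lambda$ form an initial segment, so the others carry a fraction $e^{-y}$ of the extra weight. Therefore
$$w(S_\lambda^c)\ge(1-\kappa)(\kappa-x+e^{-y})\ge(1-\kappa)(1+\kappa-x)e^{-y}\ge(1-\kappa^2)e^{-x-y}.$$
The last step holds because $(1+\kappa-x)e^x$ is increasing on $[0,\kappa]$. Finally, $e^{-x-y}\ge\Pi_\lambda$. ∎

### C.3 Comparison at Each Level

Fix $\lambda>0$. Call arm $a$ *good* if $\rho_a>\lambda$, and *bad* otherwise. The dummy arm is bad. Let $w_{\rm good}$ and $w_{\rm bad}$ be the total weights of the two classes, and put
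$$b_\lambda=\sum_{a\text{ bad}}c_aN_a,\qquad \varepsilon_\lambda=\alpha b_\lambda+e^{-\kappa}\mathbf 1\{\hat a\text{ is bad}\},\qquad F_\lambda=w_{\rm good}-w(S_\lambda).$$
We claim that, for every realization,
$$\mathbf 1\{\lambda<\rho^*\}-(1-\Pi_\lambda)\ \le\ F_\lambda+\varepsilon_\lambda\mathbf 1\{\lambda<\rho^*\}+\kappa^2\Pi_\lambda\mathbf 1\{\lambda<\rho^{**}\}.\tag{5}$$
We will use that for every arm $a$,
$$\beta_a^{N_a}\big(1-\alpha(B-c_aN_a)\big)\le e^{-\kappa}.\tag{6}$$

*No good arm.* Here $F_\lambda=-w(S_\lambda)$, and (5) is part 2 of Lemma 6.

*Exactly one good arm $a$.* Its delays are at most $b_\lambda=B-c_aN_a$. If $\hat a=a$, then $w_{\rm good}\ge1-\alpha b_\lambda$. Otherwise (6) gives
$$w_{\rm good}\ge(1-\beta_a^{N_a})(1-\alpha b_\lambda)\ge1-\alpha b_\lambda-e^{-\kappa}.$$
In both cases $w_{\rm good}\ge1-\varepsilon_\lambda$. Part 2 of Lemma 6 then gives $F_\lambda\ge\Pi_\lambda-\varepsilon_\lambda$.

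*At least two good arms.* A basic pull of arm $a$ has weight at most $\alpha c_a$. By (6), the extra pulls have total weight at most $e^{-\kappa}$. Thus $w_{\rm bad}\le\varepsilon_\lambda$. Part 3 of Lemma 6 gives
$$F_\lambda=w(S_\lambda^c)-w_{\rm bad}\ge(1-\kappa^2)\Pi_\lambda-\varepsilon_\lambda.$$

This proves (5). Integrate it over $\lambda>0$ and take expectations.

- The left side gives $D$.
- The term $F_\lambda$ gives at most $0$, by part 1 of Lemma 6.
- The term with $\varepsilon_\lambda$ gives $(\kappa+e^{-\kappa})\mathcal R/B$. This uses $\mathbb E\int_0^{\rho^*}b_\lambda\,d\lambda=\mathcal R$ and the fact that $\hat a$ is bad with conditional probability $b_\lambda/B$.
- The last term gives $\kappa^2\mathbb E(\rho^{**}-\xi^*)^+\le\kappa^2D$, by Lemma 5.

Hence $(1-\kappa^2)BD\le(\kappa+e^{-\kappa})\mathcal R$. By Lemma 4,
$$\mathcal R\ \ge\ \frac{(1-\kappa^2)(1-e^{-\kappa})}{\kappa+e^{-\kappa}}\Big(\mathrm{Regret}^\star-(c_{\max}-1)\mathbb E\rho^*\Big).$$
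At $\kappa=1/2$ the coefficient exceeds $0.266$. Since $\mathcal R\ge0$, the first assertion follows.

If all costs equal $c$, apply it to the unit-cost instance with budget $\lfloor B/c\rfloor$. Returning to the original instance adds the same amount, $(B\bmod c)\,\mathbb E\rho^*$, to the certified regret and to the optimal regret. ∎

## D Proof of Theorem 3

Take unit costs and $B=2K$. Let $x_1,\dots,x_K$ be independent Bernoulli($p$) variables, and let every pull of arm $a$ pay $x_a$. We identify $\omega$ with $x$ and write $|x|=\sum_ax_a$. All allocations constructed below spend exactly $B$.

**Optimal regret.** A deterministic policy tries the arms in some order when $x=0$. If only its $i$-th arm pays, its regret is at least $i-1$. If only an untried arm pays, its regret is $B$. Thus
$$\mathrm{Regret}^\star\ge p(1-p)^{K-1}K(K-1)/2.\tag{7}$$

**Structure of knapsack penalties.** Let $z=\sum_az_a(n_a,x)$ be an allocation penalty. If $n'$ pulls every arm and $n$ has support $S$, then
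$$\mathbb E[z(n,x)-z(n',x)\mid x_S]=0.\tag{8}$$
To see this, compare two policies that first pull each arm of $S$ once. One always completes to $n'$. The other completes to $n$ on a prescribed value of $x_S$, and to $n'$ otherwise. Both have expected penalty zero.

In particular, for each $x$ the penalty is constant over allocations of full support. For $a\ne b$ and $1\le i\le K$, compare counts $(i+1,1)$ and $(i,2)$ on arms $a,b$, with the same positive counts elsewhere. This gives
$$z_a(i+1,x)-z_a(i,x)=z_b(2,x)-z_b(1,x).$$
So $z_a(i,x)=s(x)i+t_a(x)$ on $I=\{1,\dots,K+1\}$, with a common slope $s(x)$.

Subtracting these affine functions changes $z$ by $s(x)B+\sum_at_a(x)$. This is the penalty of a fixed allocation of full support, so it has mean zero. We may therefore assume that $z_a(i,x)=0$ for $i\in I$.

Fix $1\le j\le K-2$. For $|S|=j$ and $a\notin S$, let $n^{a,S}$ pull arm $a$ exactly $B-j$ times and each arm of $S$ once. Apply (8) first to an allocation that omits only arm $b$ and has its other counts in $I$, and then to $n^{a,S}$. We obtain
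$$\mathbb E[z_b(0,x)\mid x_{-b}]=0,\qquad \mathbb E[z_a(B-j,x)\mid x_a,x_S]=0.\tag{9}$$

**A low-degree polynomial.** Let $C_d$ be the Chebyshev polynomial of degree $d=\lceil2\sqrt K\ln K\rceil$. Set $j=2d$, which is at most $K-2$ for large $K$, and
$$Q(k)=\left(\frac{C_d(1+2(1-k)/K)}{C_d(1+2/K)}\right)^2 .$$
We have $|C_d|\le1$ on $[-1,1]$, and $C_d(1+2/K)\ge\frac12(1+2/\sqrt K)^d\ge K^2/2$. So $Q$ has degree $j$, $Q(0)=1$, and $0\le Q(k)\le\epsilon:=4K^{-4}$ for $1\le k\le K$.

**The rule.** For each $a$ with $x_a=1$, give probability $Q(|x_{-a}|)$ to the allocation $n^{a,S}$, with $S$ uniform. Put $\eta=1-j/(K-1)$. If $k=|x_{-b}|\ge1$, these choices omit arm $b$ with probability $\eta k\,Q(k-1+x_b)$. If $k=0$, they never omit it.

For $k\geq1$ we raise this probability to $\eta k\max\{Q(k-1),Q(k)\}$, which does not depend on $x_b$. We do so by adding allocations whose nonzero counts lie in $I$.

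- If $|x|\le1$, no increase is needed.
- If $|x|=2$, the two paying arms need the same increase, which is at most $\eta$. We use one allocation that omits exactly these two arms.
- Every other increase is at most $K\epsilon$. For each we use an allocation that omits only that arm.

When $|x|=1$ the assigned probability is exactly $1$. When $|x|\ge2$ it is at most $\eta+2K^2\epsilon\le1$. Give any remaining probability to an allocation of full support.

For the resulting rule $N$,
$$\mathbb E z(N,x)=\sum_b\mathbb E\big[z_b(0,x)\,\mathbb P(N_b=0\mid x)\big]+\sum_a\mathbb E\big[z_a(B-j,x)\,x_aQ(|x_{-a}|)\big]=0 .$$
Both sums vanish by (9). For the second, expand $Q(|x_{-a}|)$ into monomials of degree at most $j$.

The rule has regret $0$ if $|x|=0$, regret $j$ if $|x|=1$, and regret at most $B$ otherwise. It does not depend on $z$, so
$$W^{\rm BTS}-W^{(1)}\le jKp+BK^2p^2 .$$
Divide by (7) and let $p\to0$. The quotient tends to $2j/(K-1)$, which is less than $9\ln K/\sqrt K$ for large $K$. ∎

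## E Proof of Theorem 4

**The costs.** Let $C=M(M-1)+1$ and $(c_1,c_2,c_3)=(C,C+1,C+M)$. Their ratios are at most $1+1/(M-1)$. They are pairwise coprime, because $M$ is even and $C\equiv1$ modulo both $M$ and $M-1$.

Every nonzero $u\in\mathbb Z^3$ with $\sum_ac_au_a=0$ satisfies
$$\|u\|_1\ge M.\tag{10}$$
Indeed, the equation reads $C(u_1+u_2+u_3)+u_2+Mu_3=0$. If $\|u\|_1\le M-1$, then $|u_2+Mu_3|<C$. So $u_1+u_2+u_3=0$ and $u_2=-Mu_3$, which forces $u=0$.

**The instance.** By the Chinese remainder theorem, choose $B\ge c_1c_2+c_1+c_2+c_3$ with
$$B\equiv c_{a+1}\pmod{c_a}\qquad\text{for }a=1,2,3.$$
Since $c_1$ and $c_2$ are coprime, some allocation $n^0$ pulls every arm and spends exactly $B$. Let $n^a$ pull arm $a+1$ once, omit arm $a+2$, and spend the rest on arm $a$. This also spends exactly $B$.

Let $x_1,x_2,x_3$ be independent fair bits. Every pull of arm $a$ pays $c_a(1+\delta x_a)$, where $\delta=1/(MC)$.

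**Certified regret.** Let $\pi_0$ always play $n^0$. Let $\pi_a$ pull arms $a$ and $a+1$, then complete to $n^a$ on $E_a$ and to $n^0$ otherwise. The rule in Lemma 3 has regret $\delta c_{a+1}$ on $E_a$. Outside these events all bits are equal and its regret is zero. Since $M/C\le1/3$,
$$W^{\rm BTS}-W^{(3)}\le\tfrac34\,\delta(C+M)\le1/M .$$

**Optimal regret.** Fix a deterministic policy and run it on $x=0$. Let $a$ be an arm it never tries or, if it tries all three, the one it tries last. Now consider the outcome in which only $x_a$ equals $1$. The policy acts as on $x=0$ until it pulls $a$. There are three cases.

- It never pulls $a$. Its regret is at least $\delta B\ge1$.
- It leaves some budget unspent. Its regret is at least $1$.
- It spends exactly $B$ on an allocation $n$ that pulls all three arms.

In the third case, $u=n-n^a$ is nonzero, $\sum_bc_bu_b=0$, and $u_{a+1},u_{a+2}\ge0$. Put
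$$s=c_{a+1}u_{a+1}+c_{a+2}u_{a+2}=c_a|u_a|.$$
By (10), $M\le\|u\|_1\le2s/C$. At least $s$ is spent on inferior arms, so the regret is at least $\delta s\ge1/2$.

This outcome has probability $1/8$, and regret is nonnegative on every other outcome. Randomized policies are mixtures of deterministic ones, so $\mathrm{Regret}^\star\ge1/16$. Combining the two bounds proves the theorem. ∎
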